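\documentclass[12pt]{article}
\usepackage[margin=0.9in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}[section]
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\ii}{\mathrm i}
\newcommand{\av}{\operatorname{av}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\spn}{\operatorname{span}}
\newcommand{\vc}{\operatorname{vec}}
\newcommand{\Gr}{\operatorname{Gr}(r,T)}
\newcommand{\step}[1]{\medskip\noindent{\bf #1}}
\newcommand{\seeproof}[1]{\noindent{\em Proof.} See Appendix~\ref{#1}.\medskip}

\begin{document}

\begin{center}
{\Large Invariant estimation of an unknown orbit\\[1mm]
without an error law or an equilibrium condition}

\bigskip
Claude. Autonomous unpublished manuscript
\end{center}

\noindent{\bf Abstract}:
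In short panels with interactive fixed effects, the entropy-adjusted invariant likelihood estimates the slopes and the factor space under a parametric error law and a high-level equilibrium condition. An estimator that needs neither is constructed from rank correlations between invariant contrasts and the periods that they leave out. It has a finite-sample error bound that requires no density, no moment and no bound on the loadings. With errors independent over time, it is consistent under a design condition when every nonzero vector in the $r$-dimensional factor space has at least $r+2$ nonzero entries, and this requirement is necessary. Serial dependence with a known pattern is also allowed. The rate for the factor space is minimax at every factor strength, and a smoothed version is asymptotically normal. For a parametric error law with arbitrary serial dependence and any $T>r$, identification alone replaces the equilibrium condition, which is shown to fail in an identified model. Primitive conditions follow for the stochastic frontier family with unknown shape.

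\medskip
\noindent\textbf{Keywords:} incidental parameters; interactive fixed effects; Kendall's tau; maximal invariant; stochastic frontier.

\medskip
\noindent\textbf{JEL Classification:} C13; C14; C23

\section{Introduction}

Interactive fixed effects give every unit of a panel its own response to a few common factors. When the number of periods $T$ is fixed, these loadings are incidental parameters in the sense of Neyman and Scott (1948). They move the data along the factor space, so the contrasts orthogonal to that space are free of them. The difficulty is that this space, the orbit of the loadings, is unknown.

Three approaches to it can be distinguished. The first uses second moments. It includes quasi-differencing (Ahn, Lee and Schmidt, 2013), internal instruments (Madansky, 1964; Harding, Lamarche and Muris, 2022), and factor analysis and its extensions (Anderson and Rubin, 1956; Bai, 2024; Hayakawa and Yamagata, 2026). No error law is specified, but even the general limit theory of Anderson and Amemiya (1988) needs finite variances. The second approach is nonparametric. Freyberger (2018) allows a much wider class of outcome equations, but relies on continuously distributed loadings and completeness conditions. The third is the entropy-adjusted likelihood of Zhang (2026), which treats the loadings as fixed and allows non-Gaussian errors. Theorem~4 of that paper proves consistency and asymptotic normality. It assumes a correctly specified parametric error law, a uniform law of large numbers, a nonsingular Jacobian, and that the truth is the only equilibrium of two population criteria. The last assumption is replaced by a design condition only when the entropy of the contrasts is separable, which excludes the stochastic frontier family with unknown shape.

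Zhang (2026) asks for a version that needs no parametric error law, and for primitive conditions when the entropy does not separate. This paper takes up both questions.

The first and main contribution is an estimator that uses no error law. It minimises the largest Kendall correlation between a contrast of the residuals and an instrument built from the regressors and the remaining periods. At a false candidate, some instrument has exactly the same systematic part as the contrast. Every pair of units then makes a nonnegative contribution to the expected correlation, so no configuration of loadings can produce cancellation. The result is a finite-sample bound that holds for discrete or heavy-tailed errors and unbounded loadings (Theorem~\ref{thm:rank}). A smoothed version is asymptotically normal, still without any moment of the errors (Theorem~\ref{thm:normal}). Uniform convergence, global separation and nonsingularity of the Jacobian are proved and not assumed.

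The second contribution concerns parametric error laws, with any $T>r$ and any serial dependence. The equilibrium condition can fail although the parameter is identified (Proposition~\ref{prop:false}). For convergent designs, a single criterion is consistent whenever the parameter is identified, and it selects a root of the entropy-adjusted equations that has the limit law of Zhang (2026) (Theorem~\ref{thm:param}). Identification is then verified for the frontier family (Proposition~\ref{prop:frontier}).

The third contribution is to show that the first is sharp (Theorem~\ref{thm:limits}). For errors independent across periods or across blocks of periods, its condition on the factor space is necessary. Its rate for the factor space cannot be improved even when the errors are known to be standard normal.

Several ingredients are borrowed. The use of other periods as instruments is due to Madansky (1964), and the corresponding independence restriction is the generalised independent noise condition of Xie et al.\ (2020). Brown and Wegkamp (2002) study estimation from independence restrictions in general. Kendall's tau was used for regression by Sen (1968) and for a structural errors-in-variables model by Zwanzig (2012), and He et al.\ (2022) use a multivariate version in large elliptical factor models. The worst case over directions is in the spirit of regression depth (Rousseeuw and Hubert, 1999). The principle that minimum distance turns identification into consistency is that of Wolfowitz (1957). The pairwise inequality behind Theorem~\ref{thm:rank}, and the sharp distribution-free theory that it yields, appear to be new.

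Section~\ref{sec:rank} treats unknown error laws and Section~\ref{sec:param} parametric ones. Section~\ref{sec:limits} gives the lower bounds, and Section~\ref{sec:conclusion} records what remains open. All proofs are in the appendices.

\section{Unknown error laws: the rank estimator}
\label{sec:rank}

Throughout the paper,
\begin{equation}
Y_i=X_i\beta_0+Q_0a_i+\varepsilon_i,\qquad i=1,\ldots,N,
\label{eq:model}
\end{equation}
where $Y_i\in\R^T$, $X_i$ is $T\times k$, and $Q_0$ is $T\times r$ with $Q_0'Q_0=I_r$ and $1\le r<T$. The number $r$ is known. The design $(X_i,a_i)_{i\le N}$ is nonrandom and may change with $N$. The errors are independent and identically distributed across units.

A candidate orbit in the Grassmann manifold $\Gr$ is represented by an orthonormal basis $U$. Let $M_U=I_T-UU'$, and measure the orbit error in the spectral norm by $\omega(U)=\|UU'-Q_0Q_0'\|=\|M_UQ_0\|$. Put
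\[
V_i(\beta)=Y_i-X_i\beta,\qquad
W_i(\beta)=Q_0a_i-X_i(\beta-\beta_0),\qquad
s_i(\beta,U)=M_UW_i(\beta).
\]
Thus $V_i=W_i+\varepsilon_i$, and $s_i$ is the systematic part that a candidate fails to remove. Two unit subscripts denote a difference, as in $V_{ij}=V_i-V_j$, and $\av$ is the average over the pairs $i<j$.

\subsection{Contrasts, instruments and the rank criterion}

Serial dependence is described by a known graph on the periods. For a set $S$ of periods, let $S^\circ$ consist of the periods that are neither in $S$ nor adjacent to it.

\begin{assumption}[Dependence pattern]
\label{ass:graph}
For every $S$, the subvectors $(\varepsilon_i)_S$ and $(\varepsilon_i)_{S^\circ}$ are independent.
\end{assumption}

The empty graph gives independent errors with an arbitrary law in each period. Joining periods at most $q$ apart gives $q$-dependence, and the complete graph imposes nothing. The errors need not be centred, so they absorb time effects. Let $\sigma>0$ be any number such that $P(\|\varepsilon_i-m\|\le\sigma/2)\ge1/2$ for some $m\in\R^T$. Every law has such a scale, and the estimator does not use it.

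Let $Z_i=(\vc(X_i)',Y_i')'$. Call $c$ \emph{admissible} for $b\in\R^T$ if $c'Z_i$ involves $Y_i$ only through the periods in $S^\circ$, where $S$ is the support of $b$. With $\sgn(0)=0$, define
\begin{equation}
K_N(\beta,U)=\sup_{b:\,U'b=0}\ \sup_{c\text{ admissible for }b}
\big|\av\,\sgn\{b'V_{ij}(\beta)\}\sgn(c'Z_{ij})\big|.
\label{eq:K}
\end{equation}
The \emph{rank estimator} $(\widehat\beta_R,\widehat U_R)$ minimises $K_N$ over $\mathcal B\times\Gr$. Here $\mathcal B$ is a closed rectangle, possibly $\R^k$, with $\beta_0$ in its interior. The criterion is semialgebraic and takes finitely many values, so a measurable minimiser exists.

The factor space enters the analysis through
\begin{equation}
\kappa=\min_{|S|=r+1}\ \min_{\|v\|=1}\|(Q_0v)_{S^\circ}\|.
\label{eq:kappa}
\end{equation}
For independent errors, $\kappa>0$ says that every nonzero vector in $\spn(Q_0)$ has at least $r+2$ nonzero entries. This holds for almost every orbit when $T\ge2r+1$. With one factor it requires three nonzero weights.

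\begin{assumption}[Design]
\label{ass:design}
\leavevmode
\begin{enumerate}
\item[(i)] For each $\epsilon>0$ there are $\delta,\pi>0$ such that, for all large $N$, whenever $\|\beta-\beta_0\|+\omega(U)\ge\epsilon$, a share of at least $\pi$ of the pairs have $\|s_{ij}(\beta,U)\|\ge\delta$.
\item[(ii)] There are $\pi,\mu,\tau>0$ such that, for every $(\beta,U)$, a share of at least $\pi$ of the pairs have $\|s_{ij}(\beta,U)\|\ge\mu\|\beta-\beta_0\|+\tau\omega(U)$.
\end{enumerate}
\end{assumption}

Condition (i) is Assumption~3(i) of Zhang (2026), stated for differences because the location of the errors is now free. Condition (ii) is its quantitative form, in which $\mu$ and $\tau$ are the strengths of the regressors and of the factors. It holds with fixed constants for large $N$ whenever the empirical law of $(X_i,a_i)$ converges weakly to a law that is not concentrated on a hyperplane (Appendix~\ref{app:design}).

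\subsection{A finite-sample bound}

\begin{theorem}[Distribution-free estimation]
\label{thm:rank}
Consider model \eqref{eq:model} under Assumption~\ref{ass:graph}. For $N\ge2$ and $\alpha\in(0,1)$ let
$e_N=[\{T(k+1)+\log(1/\alpha)\}/N]^{1/2}$. There are a universal constant $C$ and an event of probability at least $1-\alpha$ on which (a)--(c) hold.
\begin{enumerate}
\item[(a)] If $\kappa>0$ then, for every design, the numbers $d_{ij}=\|s_{ij}(\widehat\beta_R,\widehat U_R)\|$ satisfy
\[
\av\ \frac{d_{ij}}{d_{ij}+\sigma}\cdot
\frac{d_{ij}}{d_{ij}+\sigma\omega(\widehat U_R)/\kappa}\le CTr\,e_N,
\]
where a term with $d_{ij}=0$ is zero.
\item[(b)] If $\kappa>0$, Assumption~\ref{ass:design}(ii) holds and
$x_N=CTr\{1+\sigma/(\kappa\tau)\}e_N/\pi$ is at most $1/2$, then
\[
\mu\|\widehat\beta_R-\beta_0\|+\tau\,\omega(\widehat U_R)\le2\sigma x_N.
\]
\item[(c)] Suppose that for every $v\in\R^k$ and every subspace $L\subset\R^T$ of dimension at most $2r$, some unit vector $b\perp L$ has $|b'X_{ij}v|\ge\mu\|v\|$ for a share of at least $\pi$ of the pairs. If $Ce_N/\pi\le1/2$, then
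$\|\widehat\beta_R-\beta_0\|\le2C\sigma e_N/(\pi\mu)$, whatever the graph, the orbit and the loadings.
\end{enumerate}
Moreover, if $\kappa>0$ and Assumption~\ref{ass:design}(i) holds, then $\widehat\beta_R\overset p\to\beta_0$ and $\omega(\widehat U_R)\overset p\to0$.
\end{theorem}

\seeproof{app:rank}

The error law enters only through $\sigma$. By part (b) both parameters are estimated at the rate $N^{-1/2}$ when the constants are fixed. The constants may also vary with $N$. For fixed $T$, $k$, $\kappa$ and $\pi$,
\begin{equation}
\omega(\widehat U_R)=O_p\Big[\min\Big\{1,\ \frac1{\sqrt N}\Big(\frac\sigma\tau+\frac{\sigma^2}{\tau^2}\Big)\Big\}\Big],
\label{eq:rate}
\end{equation}
so one estimator covers weak and strong factors without tuning. Part (c) is a fixed-$T$ use of the high-rank condition on regressors in Moon and Weidner (2015). It applies to the complete graph, and hence to arbitrary serial dependence.

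The bounds are also robust to outliers. Replacing the data of $\nu N$ units changes each average in \eqref{eq:K} by at most $4\nu$, so the proof gives (a)--(c) with $e_N+\nu$ in place of $e_N$.

\subsection{Asymptotic normality}

A normal limit is obtained by smoothing the signs. For $|S|=r+1$, define $b_S(U)$ by $b_S(U)'v=\det\{(U,v)_S\}$, the minor of $(U,v)$ on the rows $S$. This vector is supported on $S$ and orthogonal to $U$. The Cauchy--Binet formula gives
\begin{equation}
\sum_{|S|=r+1}\{b_S(U)'v\}^2=\|M_Uv\|^2,
\label{eq:frame}
\end{equation}
so these contrasts together form a maximal invariant. Let $Z_i^S$ stack $\vc(X_i)$ and $(Y_i)_{S^\circ}$, and put
\[
m_N(\beta,U)(S,c)=\av\,\tanh\{b_S(U)'V_{ij}(\beta)\}\sin(c'Z_{ij}^S).
\]
The squared norm $\|m_N\|^2$ sums over $S$ and integrates over standard normal $c$. It does not depend on the basis $U$. The \emph{smoothed estimator} minimises $\|m_N\|$ subject to $\|\beta-\widehat\beta_R\|+\|UU'-\widehat U_R\widehat U_R'\|\le N^{-1/4}$.

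\begin{assumption}[Limiting design]
\label{ass:limit}
(i) The empirical law $G_N$ of $(X_i,a_i)$ converges weakly to a law $G$. (ii) The variable $\|X\|+\|a\|$ is uniformly integrable under the laws $G_N$.
\end{assumption}

Let $B_0$ be an orthonormal basis of the complement of $\spn(Q_0)$. As in Zhang (2026), nearby orbits are written $U(H)=(Q_0+B_0H)(I_r+H'H)^{-1/2}$. The local parameter $\varphi$ stacks $\beta-\beta_0$ and $\vc(H)$.

\begin{theorem}[Normal limit without error moments]
\label{thm:normal}
Suppose that $\kappa>0$ and that Assumptions~\ref{ass:graph}, \ref{ass:design}(ii) and~\ref{ass:limit} hold, with constants free of $N$. Then the smoothed estimator satisfies
\[
\sqrt N\,\widehat\varphi\overset d\to N\{0,(J^*J)^{-1}\Omega(J^*J)^{-1}\},
\]
where $J$ and $\Omega$ are given in \eqref{eq:J} and \eqref{eq:Omega}, $J^*$ is the adjoint of $J$, and $J^*J$ is nonsingular.
\end{theorem}

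\seeproof{app:normal}

The theorem covers, for example, Cauchy errors with different unknown scales in different periods, together with loadings of infinite variance.

\section{Parametric error laws: identification in place of equilibrium}
\label{sec:param}

Assumption~\ref{ass:graph} is now dropped, and $T>r$ is arbitrary. The errors have characteristic function $\phi_{\eta_0}$, where $\phi_\eta(y)$ is jointly continuous in $(\eta,y)$. The parameter $\theta=(\beta',\eta')'$ lies in a compact set $\Theta$ with $\theta_0$ in its interior, and $\varphi$ now includes $\eta-\eta_0$.

Let $\Phi_{\theta,U,\widetilde G}$ be the characteristic function of $(\vc X,\,X\beta+Ua+\varepsilon)$ when $(X,a)\sim\widetilde G$ and $\varepsilon$ is an independent error with parameter $\eta$. The parameter is \emph{identified} if $\Phi_{\theta,U,\widetilde G}=\Phi_{\theta_0,Q_0,G}$ implies $\theta=\theta_0$ and $\omega(U)=0$.

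\subsection{A false equilibrium}

Let $B_U$ be an orthonormal basis of the complement of $\spn(U)$. Let $h_U(\cdot;\eta)$ be the density of $B_U'\varepsilon_i$ and $\mathcal E(U;\eta)$ its entropy. The entropy-adjusted estimator uses the two criteria
\[
Q_N(\theta,U)=\frac1N\sum_{i}\log h_U\{B_U'V_i(\beta);\eta\},
\qquad L_N(\theta,U)=Q_N(\theta,U)+\mathcal E(U;\eta).
\]
A point is an equilibrium if $\theta$ maximises $\E Q_N(\cdot,U)$ and $U$ maximises $\E L_N(\theta,\cdot)$. Assumption~2(ii) of Zhang (2026) requires the total gain from these two maximisations to stay bounded away from zero outside each neighbourhood of the truth.

\begin{proposition}[Identification without a unique equilibrium]
\label{prop:false}
Let $T=3$ and $r=k=1$, and let the errors be independent normal with unknown period-specific variances. There are true values and a bounded convergent design such that the parameter is identified but, for every $N$ divisible by eight, there is an equilibrium whose orbit is orthogonal to the true one.
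\end{proposition}

\seeproof{app:false}

The example resembles the local minima of least squares with interactive effects (Moon and Weidner, 2015). Here the entropy is not separable, so the remedy in Theorem~5 of Zhang (2026), maximising one potential, is unavailable.

\subsection{A single criterion}

Let $\widehat\Phi_N^\beta(x,y)=N^{-1}\sum_i\exp[\ii\{x'\vc X_i+y'V_i(\beta)\}]$, and write $\widehat\Phi_N$ when $\beta=0$. Define
\begin{align*}
n_N(\theta,U)(x,y,w)&=\widehat\Phi_N^\beta(x,y+M_Uw)\,\phi_\eta(y)-\widehat\Phi_N^\beta(x,y)\,\phi_\eta(y+M_Uw),\\
R_N(\theta,U)&=\inf_{\widetilde G}\|\widehat\Phi_N-\Phi_{\theta,U,\widetilde G}\|,
\end{align*}
with all norms taken in $L^2$ of the standard normal law. At the truth $n_N$ has mean zero for all loadings, so it is a functional-differencing moment (Bonhomme, 2012). The second quantity is a distance of the type used by Wolfowitz (1957). Let $(\widehat\theta_M,\widehat U_M)$ minimise
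\begin{equation}
\|n_N(\theta,U)\|^2+R_N(\theta,U)^4
\label{eq:single}
\end{equation}
to within $N^{-2}$. The second term excludes distant solutions, and its fourth power makes it negligible near the truth.

\begin{assumption}[Local regularity]
\label{ass:local}
\leavevmode
\begin{enumerate}
\item[(i)] Near $\eta_0$, $\nabla_\eta\phi_\eta(y)$ is jointly continuous and bounded by a fixed polynomial in $\|y\|$.
\item[(ii)] If $v'\nabla_\eta\phi_{\eta_0}(y)=\ii\,m'y\,\phi_{\eta_0}(y)$ for some $m\in\R^T$ and all $y\perp Q_0$, then $v=0$.
\item[(iii)] If $B_0'Xv+Ha=0$ almost surely under $G$, then $v=0$ and $H=0$.
\end{enumerate}
\end{assumption}

Condition (ii) says that no small change in $\eta$ merely translates the contrasts. Condition (iii) excludes collinearity.

\begin{theorem}[Estimation under identification]
\label{thm:param}
Consider model \eqref{eq:model} with $T>r$ under Assumption~\ref{ass:limit}(i).
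\begin{enumerate}
\item[(a)] If the parameter is identified, then $\widehat\theta_M\overset p\to\theta_0$ and $\omega(\widehat U_M)\overset p\to0$. If it is not, no estimator is consistent at both of two equivalent values for all designs with the corresponding limits.
\item[(b)] Let $\Psi_N(\varphi)$ stack $\partial Q_N/\partial\theta$ and $\partial L_N/\partial\vc(H)$. Suppose that $\sqrt N\Psi_N(0)\overset d\to N(0,\Omega_E)$. Suppose also that, near zero, $\Psi_N$ is continuously differentiable and its Jacobian converges uniformly in probability to a function that is continuous at zero with nonsingular value $\Gamma$. If the parameter is identified, the root of these first-order conditions nearest to $(\widehat\theta_M,\widehat U_M)$ exists with probability tending to one and satisfies
$\sqrt N\,\widehat\varphi_E\overset d\to N\{0,\Gamma^{-1}\Omega_E(\Gamma^{-1})'\}$.
\item[(c)] If the parameter is identified and Assumptions~\ref{ass:limit}(ii) and~\ref{ass:local} hold, then $\sqrt N\,\widehat\varphi_M$ itself has a centred normal limit.
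\end{enumerate}
\end{theorem}

\seeproof{app:param}

The conditions on $\Psi_N$ in part (b) follow from Assumption~B.1 of Zhang (2026). The limit law in Theorem~4(c) of that paper is therefore attained without its Assumption~2. An observationally equivalent value is an equilibrium under the limit law. Hence, when $\E Q_N$ and $\E L_N$ converge uniformly to their values under that law, the equilibrium condition implies identification, and Proposition~\ref{prop:false} shows that the converse is false. Part (c) needs neither a density nor a hypothesis on a Jacobian.

\subsection{The stochastic frontier family}

Let the error in period $t$ be $v_t-u_t$, with $v_t\sim N(0,\sigma_{vt}^2)$ and $u_t$ half-normal with scale $\sigma_u$, all independent. The unknown $\eta$ consists of these positive scales.

\begin{proposition}[Frontier with unknown shape]
\label{prop:frontier}
Suppose that $s(\beta,U)=0$ almost surely under $G$ only at the true slopes and orbit. Then the parameter is identified, and Assumption~\ref{ass:local}(i)--(ii) holds, in each of two cases:
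\begin{enumerate}
\item[(a)] the model has one noise variance common to all periods, with any $T>r$ and any orbit;
\item[(b)] the noise variances are period-specific, and every nonzero vector in $\spn(Q_0)$ has at least $r+2$ nonzero entries.
\end{enumerate}
\end{proposition}

\seeproof{app:frontier}

By the portmanteau theorem, the hypothesis on $s$ follows from Assumption~3(i) of Zhang (2026). For convergent designs, that design condition thus gives consistency in this nonseparable family too. Case (b) includes the one-factor models with three and five periods used in the simulations and the application of that paper.

\section{Limits of distribution-free recovery}
\label{sec:limits}

Return to the setting of Section~\ref{sec:rank}. A clique is a set of mutually adjacent periods; a single period is a clique.

\begin{theorem}[Sharpness]
\label{thm:limits}
\leavevmode
\begin{enumerate}
\item[(a)] Suppose that some nonzero vector in $\spn(Q_0)$ is supported on a union of at most $r+1$ cliques. Then there are $k\in\{0,1\}$, slopes $\beta_0,\beta_1$ and a different orbit $Q_1$ with the following property. No estimator of the orbit is consistent at both $(\beta_0,Q_0)$ and $(\beta_1,Q_1)$ for all Gaussian errors satisfying Assumption~\ref{ass:graph} and all designs satisfying Assumption~\ref{ass:design}(i).
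\item[(b)] Let $k=0$, let the errors be $N(0,I_T)$, and let $\mathcal N\subset\Gr$ be open and nonempty. There are $c>0$ and $N_0$ such that, for $N\ge N_0$, every $\tau>0$ and every estimator $\widetilde U$,
\[
\sup P\big[\omega(\widetilde U)\ge c\min\{1,N^{-1/2}(\tau^{-1}+\tau^{-2})\}\big]\ge\tfrac14 .
\]
The supremum is over $Q_0\in\mathcal N$ and the loadings that satisfy Assumption~\ref{ass:design}(ii) with this $\tau$ and $\pi=1/4$.
\end{enumerate}
\end{theorem}

\seeproof{app:limits}

When the errors are independent across periods, or across known blocks of periods, the hypothesis of part (a) is exactly $\kappa=0$. The condition $\kappa>0$ is then necessary and sufficient for consistency under the design condition. For independent errors it is stronger than the row-deletion condition of Anderson and Rubin (1956), although both hold generically from $T=2r+1$. More is needed here because a regressor can cancel some of the factors.

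Part (b) is the familiar two-point bound for a spiked covariance matrix (compare Cai, Ma and Wu, 2013), adapted to fixed loadings. It matches \eqref{eq:rate}. Ignorance of the error law therefore costs only a constant in the estimation of the orbit.

\section{Conclusion}
\label{sec:conclusion}

An unknown orbit can be estimated at the optimal rate without a model for the errors, provided that the periods left out of a contrast still carry all the factors. With a parametric error law, identification is enough, and the equilibrium condition can be dropped.

Some questions remain. For $q$-dependent errors, $\kappa>0$ holds generically when $T\ge(r+1)(2q+1)+r$, while Theorem~\ref{thm:limits}(a) applies to every orbit when $T<(r+1)(q+1)+r$. The two thresholds agree only for $q=0$. Uniqueness of the equilibrium in the frontier family has been made unnecessary, but it has not been decided. Finally, the estimators are defined by global optimisation, and neither fast algorithms nor efficient weights are studied here.

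\section*{References}
{\small
\begin{list}{}{\leftmargin1.5em\itemindent-1.5em\itemsep0pt\parsep0pt}
\item Ahn, S.C., Lee, Y.H. and Schmidt, P. (2013). Panel data models with multiple time-varying individual effects. \emph{Journal of Econometrics} 174, 1--14.
\item Anderson, T.W. and Amemiya, Y. (1988). The asymptotic normal distribution of estimators in factor analysis under general conditions. \emph{Annals of Statistics} 16, 759--771.
\item Anderson, T.W. and Rubin, H. (1956). Statistical inference in factor analysis. \emph{Proceedings of the Third Berkeley Symposium} 5, 111--150.
\item Bai, J. (2024). Likelihood approach to dynamic panel models with interactive effects. \emph{Journal of Econometrics} 240, 105636.
\item Bonhomme, S. (2012). Functional differencing. \emph{Econometrica} 80, 1337--1385.
\item Brown, D.J. and Wegkamp, M.H. (2002). Weighted minimum mean-square distance from independence estimation. \emph{Econometrica} 70, 2035--2051.
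\item Cai, T.T., Ma, Z. and Wu, Y. (2013). Sparse PCA: optimal rates and adaptive estimation. \emph{Annals of Statistics} 41, 3074--3110.
\item Freyberger, J. (2018). Non-parametric panel data models with interactive fixed effects. \emph{Review of Economic Studies} 85, 1824--1851.
\item Harding, M., Lamarche, C. and Muris, C. (2022). Estimation of a factor-augmented linear model with applications using student achievement data. arXiv:2203.03051.
\item Hayakawa, K. and Yamagata, T. (2026). A covariance structure approach to identification and estimation in short linear panel regressions with dynamics, endogeneity, and interactive fixed effects. arXiv:2612.21272.
\item He, Y., Kong, X., Yu, L. and Zhang, X. (2022). Large-dimensional factor analysis without moment constraints. \emph{Journal of Business and Economic Statistics} 40, 302--312.
\item Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. \emph{Journal of the American Statistical Association} 58, 13--30.
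\item Madansky, A. (1964). Instrumental variables in factor analysis. \emph{Psychometrika} 29, 105--113.
\item Moon, H.R. and Weidner, M. (2015). Linear regression for panel with unknown number of factors as interactive fixed effects. \emph{Econometrica} 83, 1543--1579.
\item Neyman, J. and Scott, E.L. (1948). Consistent estimates based on partially consistent observations. \emph{Econometrica} 16, 1--32.
\item Pakes, A. and Pollard, D. (1989). Simulation and the asymptotics of optimization estimators. \emph{Econometrica} 57, 1027--1057.
\item Rousseeuw, P.J. and Hubert, M. (1999). Regression depth. \emph{Journal of the American Statistical Association} 94, 388--402.
\item Sen, P.K. (1968). Estimates of the regression coefficient based on Kendall's tau. \emph{Journal of the American Statistical Association} 63, 1379--1389.
\item van der Vaart, A.W. and Wellner, J.A. (1996). \emph{Weak Convergence and Empirical Processes}. Springer, New York.
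\item Wolfowitz, J. (1957). The minimum distance method. \emph{Annals of Mathematical Statistics} 28, 75--88.
\item Xie, F., Cai, R., Huang, B., Glymour, C., Hao, Z. and Zhang, K. (2020). Generalized independent noise condition for estimating latent variable causal graphs. arXiv:2010.04917.
\item Zhang, X. (2026). An entropy-adjusted invariant likelihood for incidental parameters. arXiv:2611.31707.
\item Zwanzig, S. (2012). On a consistent rank estimate in a linear structural model. \emph{Tatra Mountains Mathematical Publications} 51, 191--202.
\end{list}}

\appendix

\section{Proofs for Section~\ref{sec:rank}}

\subsection{Two standard lemmas}

\begin{lemma}[Pair averages]
\label{lem:pairs}
Let $Z_1,\ldots,Z_N$ be independent. Let $\mathcal F$ be a VC-subgraph class of even functions, indexed measurably by a Euclidean parameter, with index $v$ and even envelope $\overline f$. For a universal $C$,
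\[
\E\sup_{f\in\mathcal F}\big|\av\{f(Z_{ij})-\E f(Z_{ij})\}\big|^2\le\frac{Cv}N\,\av\,\E\overline f(Z_{ij})^2 .
\]
\end{lemma}

\noindent{\em Proof.}
For every probability measure, the $L^2$ covering number of $\mathcal F$ at radius $\epsilon\|\overline f\|_2$ is at most $(C/\epsilon)^{2v}$ (van der Vaart and Wellner, 1996, Theorem~2.6.7). Symmetrisation and chaining, which use independence only, then give
\[
\E\sup_f\Big|\frac1n\sum_{l=1}^n\{f(\xi_l)-\E f(\xi_l)\}\Big|^2\le\frac{Cv}{n^2}\sum_{l=1}^n\E\overline f(\xi_l)^2
\]
for independent $\xi_1,\ldots,\xi_n$. Take $n=\lfloor N/2\rfloor$ and $\xi_l=Z_{p(2l-1)}-Z_{p(2l)}$ for a permutation $p$. As in Hoeffding (1963), the mean of these averages over all permutations is the average over pairs. Jensen's inequality completes the proof.

\medskip
The next lemma is the argument of Pakes and Pollard (1989) in a real Hilbert space.

\begin{lemma}[Minimum distance]
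\label{lem:md}
Let $m_N(\varphi)$ have mean $\overline m_N(\varphi)$, with $\overline m_N(0)=0$, and let $J$ be linear and injective. Suppose that for every $\delta_N\to0$, uniformly over $\|\varphi\|\le\delta_N$,
\begin{enumerate}
\item[(i)] $\overline m_N(\varphi)=J\varphi+o(\|\varphi\|)$;
\item[(ii)] $m_N(\varphi)-\overline m_N(\varphi)-m_N(0)=o_p(N^{-1/2})$;
\item[(iii)] $\|m_N(0)\|=O_p(N^{-1/2})$ and $\sqrt NJ^*m_N(0)\overset d\to N(0,\Omega)$.
\end{enumerate}
Put $\varphi_N^*=-(J^*J)^{-1}J^*m_N(0)$. If $\widehat\varphi\overset p\to0$ and $\|m_N(\widehat\varphi)\|^2\le\|m_N(\varphi_N^*)\|^2+o_p(N^{-1})$, then $\sqrt N\widehat\varphi\overset d\to N\{0,(J^*J)^{-1}\Omega(J^*J)^{-1}\}$.
\end{lemma}

\noindent{\em Proof.}
At $\widehat\varphi$ and at $\varphi_N^*$, $m_N(\varphi)=m_N(0)+J\varphi+o_p(N^{-1/2}+\|\varphi\|)$. Hence $\|m_N(\widehat\varphi)\|=O_p(N^{-1/2})$, and injectivity gives $\widehat\varphi=O_p(N^{-1/2})$. Since
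\[
\|m_N(0)+J\widehat\varphi\|^2=\|m_N(0)+J\varphi_N^*\|^2+\|J(\widehat\varphi-\varphi_N^*)\|^2,
\]
the assumed inequality gives $\widehat\varphi-\varphi_N^*=o_p(N^{-1/2})$. Now apply (iii).

\subsection{Proof of Theorem~\ref{thm:rank}}
\label{app:rank}

Let $\overline K_N$ be defined by \eqref{eq:K} with each average replaced by its expectation.

\step{The uniform deviation.}
Every summand in \eqref{eq:K} has the form $\sgn(g'Z_{ij})\sgn(c'Z_{ij})$ with $g,c\in\R^{T(k+1)}$. The subgraphs of these functions are Boolean combinations of a fixed number of half-spaces, so their index is at most a constant times $T(k+1)$. Let $\xi$ be the supremum over $(g,c)$ of the absolute difference between the average and its expectation. Lemma~\ref{lem:pairs} bounds $\E\xi$. Changing one unit changes $\xi$ by at most $4/N$, so the bounded-differences inequality gives $P(\xi>\E\xi+x)\le e^{-Nx^2/8}$. Hence $\xi\le C_0e_N$ with probability at least $1-\alpha$, for a universal $C_0$.

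At the truth $b'V_{ij}=b'\varepsilon_{ij}$. This variable is symmetric, and by Assumption~\ref{ass:graph} it is independent of $c'Z_{ij}$ for admissible $c$. Thus $\overline K_N(\beta_0,Q_0)=0$, and on the event above
\begin{equation}
\overline K_N(\widehat\beta_R,\widehat U_R)\le K_N(\beta_0,Q_0)+\xi\le2C_0e_N.
\label{eq:upper}
\end{equation}
It remains to bound $\overline K_N$ from below at a fixed $(\beta,U)$.

\step{The response of a sign to a shift.}
For $b\in\R^T$ let $\rho_b(x)=\E\sgn(x+b'\varepsilon_{12})$, where $\varepsilon_{12}=\varepsilon_1-\varepsilon_2$. By symmetry $\rho_b$ is odd, and $\rho_b(x)\ge P(|b'\varepsilon_{12}|<x)$ for $x>0$. With probability at least $1/2$, $b'\varepsilon_1$ lies in a fixed interval of length $\sigma\|b\|$. Cover it by $n\le1+\sigma\|b\|/x$ disjoint half-open intervals of length $x$, with probabilities $p_1,\ldots,p_n$. Two independent copies fall in the same interval with probability $\sum_lp_l^2\ge1/(4n)$. Therefore
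\begin{equation}
\rho_b(x)\ge\frac{x}{4(x+\sigma\|b\|)},\qquad x>0.
\label{eq:response}
\end{equation}

\step{An instrument with the same systematic part.}
Let $\kappa>0$, and let $b\perp U$ be a unit vector whose support $S$ has at most $r+1$ elements. Shrinking $S$ enlarges $S^\circ$, so by \eqref{eq:kappa} the rows of $Q_0$ in $S^\circ$ have smallest singular value at least $\kappa$. There is thus a vector $h$ supported on $S^\circ$ with
\[
Q_0'h=Q_0'b,\qquad\|h\|\le\|Q_0'b\|/\kappa\le\omega(U)/\kappa .
\]
The instrument $c'Z_i=h'(Y_i-X_i\beta_0)-b'X_i(\beta-\beta_0)$ is admissible, and
\[
b'V_i(\beta)=b's_i+b'\varepsilon_i,\qquad c'Z_i=b's_i+h'\varepsilon_i .
\]
The two error terms are independent. The expected product of signs for a pair is therefore $\rho_b(b's_{ij})\rho_h(b's_{ij})$, and both factors have the sign of $b's_{ij}$. By \eqref{eq:response},
\begin{equation}
\overline K_N(\beta,U)\ge\frac1{16}\av\,\Lambda(|b's_{ij}|),
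\qquad
\Lambda(x)=\frac{x^2}{(x+\sigma)\{x+\sigma\omega(U)/\kappa\}},\quad\Lambda(0)=0.
\label{eq:pairwise}
\end{equation}

\step{A sparse basis of contrasts.}
Choose a set $S_0$ of $r$ rows that maximises $|\det U_{S_0}|$. By Cramer's rule the entries of $UU_{S_0}^{-1}$ are at most one in absolute value. For $t\notin S_0$ define $\widetilde b_t$ by $\widetilde b_t'v=(v-UU_{S_0}^{-1}v_{S_0})_t$. This vector is orthogonal to $U$, is supported on $S_0\cup\{t\}$, and has squared length at most $r+1$. Also
\[
\sum_{t\notin S_0}(\widetilde b_t'v)^2=\|v-UU_{S_0}^{-1}v_{S_0}\|^2\ge\|M_Uv\|^2 .
\]
The unit vectors $b_t=\widetilde b_t/\|\widetilde b_t\|$ therefore span the complement of $U$, and $\sum_t(b_t's)^2\ge\|s\|^2/(r+1)$ for $s\perp U$.

\step{Part (a).}
The function $\Lambda(x)/x^2$ decreases and $|b_t's|\le\|s\|$. Hence $\sum_t\Lambda(|b_t's|)\ge\Lambda(\|s\|)/(r+1)$. Summing \eqref{eq:pairwise} over the $b_t$ gives
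\[
\av\,\Lambda(\|s_{ij}\|)\le16(r+1)(T-r)\,\overline K_N(\beta,U).
\]
Together with \eqref{eq:upper}, this proves (a) with $C=64C_0$.

\step{Part (b).}
Let $d=\mu\|\widehat\beta_R-\beta_0\|+\tau\omega(\widehat U_R)$. Since $\Lambda$ increases, (a) gives $\pi\Lambda(d)\le CTre_N$. Since $\omega(\widehat U_R)\le d/\tau$, this implies $d/(d+\sigma)\le x_N$. Hence $d\le2\sigma x_N$.

\step{Part (c).}
Take $L=\spn(U,Q_0)$, $v=\beta-\beta_0$ and the corresponding $b$. Then $b'W_i=-b'X_iv$ is itself an admissible instrument, whatever the graph. With $d=\mu\|v\|$, \eqref{eq:response} gives
$\overline K_N(\beta,U)\ge\av\,\rho_b(|b'X_{ij}v|)\ge\pi d/\{4(d+\sigma)\}$. Now use \eqref{eq:upper}.

\step{Consistency.}
Take $\alpha=1/N$. If the estimator is at distance $\epsilon$ or more from the truth, the left side in (a) is at least $\pi\delta^2/\{(\delta+\sigma)(\delta+\sigma/\kappa)\}$. This exceeds $CTre_N$ for large $N$.

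\subsection{A sufficient condition on the design}
\label{app:design}

Suppose that $G_N$ converges weakly to a law $G$ not concentrated on a hyperplane. Then there is $\delta>0$ such that, for large $N$, every linear form of unit norm in $(X_{ij},a_{ij})$ exceeds $\delta$ in absolute value for a share of at least $\delta$ of the pairs. Otherwise a convergent subsequence of forms would have a limit that vanishes almost surely under $G\otimes G$. Given $(\beta,U)$, choose a unit $b\perp U$ with $\|Q_0'b\|=\omega(U)$. The form $b's_{ij}$ has squared norm $\|\beta-\beta_0\|^2+\omega(U)^2$. Assumption~\ref{ass:design}(ii) follows with $\pi=\delta$ and $\mu=\tau=\delta/\sqrt2$.

\subsection{Proof of Theorem~\ref{thm:normal}}
\label{app:normal}

The conditions of Lemma~\ref{lem:md} are checked in turn. Under $\E_G$, the subscript $12$ denotes the difference of two independent draws from $G$.

\step{The derivative of the mean.}
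Since $M_{U(H)}Q_0=-B_0H+O(\|H\|^2)$,
\begin{equation}
s_i=\dot s_i(\varphi)+O\{\|\varphi\|^2(\|X_i\|+\|a_i\|)\},
\qquad
\dot s_i(\varphi)=-B_0\{Ha_i+B_0'X_i(\beta-\beta_0)\}.
\label{eq:sdot}
\end{equation}
By symmetry $\E\tanh(b'\varepsilon_{12})=0$ for every $b$. Hence $\E\tanh(x+b'\varepsilon_{12})=x\gamma(b,x)$, where
$\gamma(b,x)=\int_0^1\E\operatorname{sech}^2(ux+b'\varepsilon_{12})\,du$
is continuous with values in $(0,1]$. Let $z_i^S$ be the nonrandom part of $Z_i^S$, and let $\chi_S$ be the characteristic function of $Z_i^S-z_i^S$. With $b=b_S(U)$, Assumption~\ref{ass:graph} gives
\[
\overline m_N(\varphi)(S,c)=|\chi_S(c)|^2\,\av\big\{b's_{ij}\,\gamma(b,b's_{ij})\sin(c'z_{ij}^S)\big\}.
\]
Take any $\varphi_N\to0$ whose direction converges, and divide by $\|\varphi_N\|$. By \eqref{eq:sdot} and Assumption~\ref{ass:limit}, the ratio is bounded uniformly in $c$ and converges for each $c$. Dominated convergence gives condition (i) with
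\begin{equation}
(J\varphi)(S,c)=\gamma\{b_S(Q_0),0\}\,|\chi_S(c)|^2\,\E_G\{\ell_S\sin(c'z_{12}^S)\},
\qquad\ell_S=b_S(Q_0)'\dot s_{12}(\varphi).
\label{eq:J}
\end{equation}

\step{The derivative is injective.}
Suppose $J\varphi=0$. Because $\kappa>0$, $z_{12}^S$ is an injective linear function of $(X_{12},a_{12})$, so $\ell_S=c_0'z_{12}^S$ for some $c_0$. The function \eqref{eq:J} is continuous in $c$, and $\chi_S$ is nonzero near the origin. Thus $\E_G\{\ell_S\sin(u\ell_S)\}=0$ for all small $u$. Integrating gives $\E_G\{1-\cos(u\ell_S)\}=0$ for all small $u$, so $\ell_S=0$ almost surely. By \eqref{eq:frame}, $\dot s_{12}(\varphi)=0$ almost surely.

On the other hand, Assumptions~\ref{ass:design}(ii) and~\ref{ass:limit} give $\E_G\|s_{12}(\beta,U)\|\ge\pi\{\mu\|\beta-\beta_0\|+\tau\omega(U)\}$. Evaluate this at $u\varphi$, divide by $u$ and let $u\downarrow0$. The left side tends to zero, which forces $\varphi=0$.

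\step{Stochastic equicontinuity.}
Fix $(S,c)$ and write $b_S(U)'V_{ij}(\beta)=g_\varphi'Z_{ij}$, with $g_\varphi$ smooth in $\varphi$. Consider the functions
\[
z\longmapsto\{\tanh(g_\varphi'z)-\tanh(g_0'z)\}\sin(c'z^S),\qquad\|\varphi\|\le\delta_N .
\]
They arise from linear functions by a monotone map, the subtraction of a fixed function and multiplication by a fixed function. They therefore form a VC-subgraph class with index bounded uniformly in $c$ (van der Vaart and Wellner, 1996, Lemmas~2.6.15 and~2.6.18). They are even and have envelope $\min(2,C\delta_N\|z\|)$. The average law of the $Z_{ij}$ is tight, so the average mean square of this envelope tends to zero. Applying Lemma~\ref{lem:pairs}, integrating over $c$ and summing over $S$ gives condition (ii).

\step{The limit.}
The summands of $m_N(0)$ are bounded and each has mean zero, so $\E\|m_N(0)\|^2=O(N^{-1})$. Write $J^*m_N(0)=\av\,\psi(Z_{ij})$, where $\psi$ is bounded, continuous and even. The Hoeffding decomposition gives
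\[
J^*m_N(0)=\frac2N\sum_i\psi_{N,i}(Z_i)+O_p(N^{-1}),
\qquad\psi_{N,i}(z)=\frac1{N-1}\sum_{j\ne i}\E\psi(z-Z_j).
\]
The terms of the sum are independent, bounded and centred. Let $Z$ have the weak limit of the average law of the $Z_i$. Then $\psi_{N,i}(z)\to\overline\psi(z)=\E\psi(z-Z)$, uniformly in $i$ and locally uniformly in $z$. Lindeberg's theorem gives condition (iii) with
\begin{equation}
\Omega=4\,\E\{\overline\psi(Z)\overline\psi(Z)'\}.
\label{eq:Omega}
\end{equation}
By Theorem~\ref{thm:rank}(b) the rank estimator has error $O_p(N^{-1/2})$. The search region therefore shrinks to the truth and contains $\varphi_N^*$ with probability tending to one. Lemma~\ref{lem:md} applies.

\section{Proofs for Section~\ref{sec:param}}

\subsection{Proof of Proposition~\ref{prop:false}}
\label{app:false}

\step{The design.}
Let $\beta\in[-1,1]$ and let the variances lie in $[1/2,2]$. The true slope is zero and the true variances are one. Let $f_1,f_2,f_3$ be orthonormal, with $Q_0=f_1$ having no zero entry. Let $(a_i,\xi_i,\zeta_i)$ cycle through $\{-1,1\}^3$, and put $X_i=f_1a_i+2f_2\xi_i+f_3\zeta_i$. For $N$ divisible by eight, the average second-moment matrix of $V_i(\beta)$ is
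\[
\Sigma(\beta)=I_3+(1-\beta)^2f_1f_1'+4\beta^2f_2f_2'+\beta^2f_3f_3'.
\]
The matrix $\Sigma(\beta)-I_3$ equals $f_1f_1'$ at $\beta=0$ and has rank at least two elsewhere. Thus $s(\beta,U)$ vanishes almost surely only at the truth. The proof of Proposition~\ref{prop:frontier}(b), which also applies when $\sigma_u$ is fixed at zero, gives identification.

\step{The two steps.}
At $U=f_2$, maximising over an unrestricted covariance matrix of the contrasts gives
\[
\E Q_N(\theta,f_2)\le-\log(2\pi e)-\tfrac12\log[\{1+(1-\beta)^2\}(1+\beta^2)].
\]
The product equals $1+\{1-\beta(1-\beta)\}^2$ and is smallest at $\beta=1/2$. There the bound is attained with all variances equal to $5/4$. This value $\theta_1$ therefore maximises $\E Q_N(\cdot,f_2)$. Next, $\E L_N(\theta_1,U)=1-\tfrac25\operatorname{tr}\{M_U\Sigma(1/2)\}$. The eigenvalues of $\Sigma(1/2)$ along $f_1,f_2,f_3$ are $5/4$, $2$ and $5/4$, so the maximiser is $U=f_2$. Hence $(\theta_1,f_2)$ is an equilibrium.

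\subsection{Proof of Theorem~\ref{thm:param}}
\label{app:param}

Write $\Phi_0=\Phi_{\theta_0,Q_0,G}$, $\phi_0=\phi_{\eta_0}$ and $M_0=M_{Q_0}$.

\step{Part (a): consistency.}
At the truth, $n_N$ and $\widehat\Phi_N-\Phi_{\theta_0,Q_0,G_N}$ are averages of independent, bounded and centred terms. Criterion \eqref{eq:single} is therefore $O_p(N^{-1})$ there, and $R_N(\widehat\theta_M,\widehat U_M)\overset p\to0$. Also $\|\widehat\Phi_N-\Phi_0\|\overset p\to0$. It thus suffices to show that $\|\Phi_{\theta_n,U_n,\widetilde G_n}-\Phi_0\|\to0$ forces $(\theta_n,U_n)$ to converge to the truth.

Pass to a subsequence along which $(\theta_n,U_n)\to(\theta,U)$ and the characteristic functions converge almost everywhere. By Parseval's formula the laws of $(X,Y)$ converge vaguely, and hence weakly because the limit is a probability law. The error laws converge by continuity of $\phi_\eta$. Since $a=U_n'(Y-X\beta_n-\varepsilon)$, the laws $\widetilde G_n$ are tight. Any limit point $\widetilde G$ satisfies $\Phi_{\theta,U,\widetilde G}=\Phi_0$, so $(\theta,U)$ is the truth.

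\step{Part (a): the converse.}
Given two equivalent triples, draw the design independently across units from $G$ under the first and from $\widetilde G$ under the second. Almost every realised design has the required limit. By dominated convergence, an estimator consistent for all such designs would converge in probability to each of the two values. This is impossible, because the data have the same law in both cases.

\step{Part (b).}
On a small fixed closed ball around zero, with probability tending to one, $\varphi\mapsto\varphi-\Gamma^{-1}\Psi_N(\varphi)$ has Lipschitz constant at most $1/2$ and maps the ball into itself. It then has exactly one fixed point, whose norm is at most $2\|\Gamma^{-1}\Psi_N(0)\|=O_p(N^{-1/2})$. By (a), this is the root nearest to $(\widehat\theta_M,\widehat U_M)$ with probability tending to one. Expanding $\Psi_N$ gives $\sqrt N\widehat\varphi_E=-\Gamma^{-1}\sqrt N\Psi_N(0)+o_p(1)$.

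\step{Part (c): the derivative.}
Apply Lemma~\ref{lem:md} to $n_N$, viewing complex $L^2$ as a real Hilbert space. With $\delta=\phi_\eta-\phi_0$ and $y_+=y+M_Uw$,
\[
\E n_N=\frac1N\sum_ie^{\ii(x'\vc X_i+y'W_i)}
\big[(e^{\ii w's_i}-1)\phi_0(y_+)\phi_\eta(y)+\phi_0(y_+)\delta(y)-\phi_0(y)\delta(y_+)\big].
\]
After division by $\|\varphi\|$ this is bounded by a polynomial in $(y,w)$. Assumptions~\ref{ass:limit} and~\ref{ass:local}(i), \eqref{eq:sdot} and dominated convergence give condition (i) with
\[
J\varphi=\E_G\Big(e^{\ii(x'\vc X+y'Q_0a)}
\big[\ii w'\dot s\,\phi_0(y_+)\phi_0(y)+\phi_0(y_+)\dot\delta(y)-\phi_0(y)\dot\delta(y_+)\big]\Big),
\]
where now $y_+=y+M_0w$ and $\dot\delta=(\eta-\eta_0)'\nabla_\eta\phi_{\eta_0}$.

Suppose that this continuous function vanishes. At $x=0$ and $y=0$ it gives $\dot\delta(M_0w)=\ii w'(\E_G\dot s)\phi_0(M_0w)$, so $\eta=\eta_0$ by Assumption~\ref{ass:local}(ii). Then $\E_G\{\dot s\,e^{\ii(x'\vc X+y'Q_0a)}\}=0$ near the origin. Each component $\ell$ of $\dot s$ is a linear form in $(X,a)$, so $\E_G\{\ell\sin(u\ell)\}=0$ for small $u$. As in Appendix~\ref{app:normal}, $\ell=0$ almost surely. Assumption~\ref{ass:local}(iii) gives $\varphi=0$.

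\step{Part (c): stochastic equicontinuity.}
Since $\widehat\Phi_N^\beta(x,y)=\widehat\Phi_N(x-\beta\otimes y,y)$, one can write $n_N=A_\varphi\widehat\Phi_N$. The operator $A_\varphi$ is a difference of two operators. Each composes a function with a surjective linear map of $(x,y,w)$ and multiplies it by a function of modulus at most one, and both ingredients are continuous in $\varphi$. For $\varphi$ near zero, the images of the standard normal law under these maps have uniformly bounded densities relative to one sufficiently dispersed normal law $\lambda$. The operators $A_\varphi$ are therefore uniformly bounded on $L^2(\lambda)$. As $\varphi\to0$, $A_\varphi g\to A_0g$ for bounded continuous $g$, and hence for every $g\in L^2(\lambda)$.

Let $\xi_N=\sqrt N(\widehat\Phi_N-\E\widehat\Phi_N)$, so that $\E\|\xi_N\|^2\le1$ in $L^2(\lambda)$. Let $\Pi_m$ project on the first $m$ vectors of an orthonormal basis. Then
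\[
\E\|(I-\Pi_m)\xi_N\|^2\le\frac1N\sum_i\E\|(I-\Pi_m)e^{\ii\langle\cdot,Z_i\rangle}\|^2 .
\]
The map $z\mapsto e^{\ii\langle\cdot,z\rangle}$ is continuous with norm one, and the average laws of the $Z_i$ are tight. The right side therefore tends to zero as $m\to\infty$, uniformly in $N$. For fixed $m$, the operator norm of $(A_\varphi-A_0)\Pi_m$ tends to zero with $\varphi$. Hence $\sup_{\|\varphi\|\le\delta_N}\|(A_\varphi-A_0)\xi_N\|\overset p\to0$, which is condition (ii).

\step{Part (c): the limit.}
The variable $n_N(0)$ averages one bounded continuous function of the $Z_i$, with mean zero for each $i$. Lindeberg's theorem gives condition (iii). Taking $\widetilde G=G_N$ shows that $R_N(\varphi)\le O_p(N^{-1/2})+C\|\varphi\|$ uniformly near zero. Thus $R_N(\varphi_N^*)^4=O_p(N^{-2})$, and comparison of \eqref{eq:single} at $\widehat\varphi_M$ and $\varphi_N^*$ gives the inequality required in Lemma~\ref{lem:md}.

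\subsection{Proof of Proposition~\ref{prop:frontier}}
\label{app:frontier}

Suppose $\Phi_{\theta,U,\widetilde G}=\Phi_0$. Near zero, $\log\phi_\eta(y)-\log\phi_0(y)=\sum_td_t(y_t)$ with analytic $d_t$. The error in period $t$ has variance $\sigma_{vt}^2+(1-2/\pi)\sigma_u^2$ and fourth cumulant $8(\pi-3)\sigma_u^4/\pi^2$. These two numbers determine its law within the family. Computing the characteristic function of $V(\beta)$ in both representations gives
\begin{equation}
\phi_\eta(y)=\phi_0(y)\,\E_Ge^{\ii y's(\beta,U)},\qquad y\perp U.
\label{eq:two}
\end{equation}
Consequently, if $\phi_\eta=\phi_0$ on the complement of $U$, then $s(\beta,U)=0$ almost surely and $(\beta,U)$ is the truth.

\step{Part (a).}
By \eqref{eq:two}, $|\phi_\eta|\le|\phi_0|$ on the complement of $U$. Exchanging the representations gives the reverse inequality on the complement of $Q_0$. All the $d_t$ equal one function $d$. If $\eta\ne\eta_0$, then $\operatorname{Re}d$ is even, analytic and not identically zero, so it has one strict sign on a punctured neighbourhood of zero. This contradicts one of the two inequalities. Hence $\eta=\eta_0$, and \eqref{eq:two} completes the argument.

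\step{Part (b).}
Take $b_0\perp Q_0$ and $b\perp U$. Near zero, $\log\Phi_0(x,y)-\log\phi_0(y)$ is constant along the direction $(-\beta_0\otimes b_0,b_0)$, and $\log\Phi_0(x,y)-\log\phi_\eta(y)$ is constant along $(-\beta\otimes b,b)$. The mixed second difference of $\sum_td_t(y_t)$ in the directions $b_0$ and $b$ therefore vanishes. Thus $b_0'D(y)b=0$, where $D(y)=\operatorname{diag}\{d_t''(y_t)\}$.

It follows that the real and imaginary parts of $D(y)b$ lie in $\spn(Q_0)$. If $b$ has at most $r+1$ nonzero entries, so do they, and they must be zero. Such vectors span the complement of $U$ (Appendix~\ref{app:rank}). Hence $d_t''\equiv0$ for every period $t$ in the support of some $b\perp U$, and the two error laws agree in those periods. Then $\phi_\eta=\phi_0$ on the complement of $U$, so $(\beta,U)$ is the truth. No coordinate vector lies in $\spn(Q_0)$, so every period is in the support of some $b\perp Q_0$. Therefore $\eta=\eta_0$.

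\step{The local conditions.}
The errors can be represented as linear functions of $\eta$ with integrable coefficients, which gives Assumption~\ref{ass:local}(i). Suppose that a directional derivative of $\log\phi_\eta$ is linear on the complement of $Q_0$. Its quartic term is a nonzero multiple of $\dot\sigma_u\sum_ty_t^4$, so $\dot\sigma_u=0$. Its quadratic term then gives $B_0'DB_0=0$ with $D=\operatorname{diag}(\sigma_{vt}\dot\sigma_{vt})$. In case (a), $D$ is a multiple of the identity and so is zero. In case (b), the argument above with $U=Q_0$ gives $D=0$.

\section{Proof of Theorem~\ref{thm:limits}}
\label{app:limits}

\noindent{\bf Part (a)}

\step{Exchanging a factor for error covariance.}
Write the given vector as $f=f_1+\cdots+f_m$, where $m\le r+1$ and the $f_l$ are nonzero with disjoint supports, each inside a clique. Put
\[
D=-\frac1mf_1f_1'+\sum_{l\ge2}f_lf_l',\qquad A=ff'+D .
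\]
With $x_l=f_l'v$, $v'Av=(\sum_lx_l)^2+\sum_{l\ge2}x_l^2-x_1^2/m$. This is nonnegative by the Cauchy--Schwarz inequality, since $x_1=(\sum_lx_l)-x_2-\cdots-x_m$. It is zero at the vector $b\in\spn(f_1,\ldots,f_m)$ for which $x=(m,-1,\ldots,-1)$. Thus $A$ is positive semidefinite, $Ab=0$, $b'f=1$ and $\operatorname{rank}(A)\le r$.

For large $c$, the matrices $\Sigma_0=cI_T$ and $\Sigma_1=cI_T-D$ are covariances of Gaussian errors that satisfy Assumption~\ref{ass:graph}, and
\begin{equation}
ff'+\Sigma_0=A+\Sigma_1 .
\label{eq:swap}
\end{equation}
Let the $r-1$ columns of $F$ be a basis of $\{v\in\spn(Q_0):b'v=0\}$, and let $L=\spn(F,A)$. Since $L\perp b$, $f\notin L$. Two random designs are now constructed, with error covariances $\Sigma_0$ and $\Sigma_1$.

\step{The case $\dim L\le r$.}
Take $k=0$. Draw the factor component from $N(0,FF'+ff')$ in the first design and from $N(0,FF'+A)$ in the second. If $\dim L=r-1$, choose a coordinate vector $e\notin\spn(Q_0)$ and move $ee'$ from $\Sigma_1$ to the second factor covariance. The two factor covariances then have rank $r$ and different ranges, and by \eqref{eq:swap} the data have the same law. Assumption~\ref{ass:design}(i) holds almost surely by Appendix~\ref{app:design}.

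\step{The case $\dim L>r$.}
Take $k=1$ and an orbit $Q_1$ with $\spn(A)\subset\spn(Q_1)\subset L$. With independent standard normal $\xi_i,\zeta_i,\lambda_i,\chi_i$ of conformable dimensions, put $X_i=F\xi_i-Q_1\zeta_i$. The first design has slope $0$ and factor component $F\xi_i+f\lambda_i$. The second has slope $1$ and factor component $Q_1\zeta_i+A^{1/2}\chi_i$. In both, $Y_i-F\xi_i$ is independent of $(\xi_i,\zeta_i)$ and normal with covariance \eqref{eq:swap}, so the data have the same law.

At a candidate slope, $W_i(\beta)$ equals $(1-\beta)F\xi_i+\beta Q_1\zeta_i$, plus $f\lambda_i$ in the first design and $A^{1/2}\chi_i$ in the second. At the true slope the range of its covariance is the true orbit. At any other slope the range contains $\spn(Q_1,f)$ in the first design and $L$ in the second, so its dimension exceeds $r$. The covariance of $X_i$ also has range $L$. Hence $\operatorname{tr}\{M_U\operatorname{Var}W_i(\beta)\}$ is positive away from the truth and diverges as $|\beta|\to\infty$, uniformly in $U$.

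By continuity, for each $\epsilon>0$ there is $\delta>0$ such that every candidate at distance $\epsilon$ or more has a unit $v\perp U$ with $\operatorname{Var}(v'W_{12})\ge\delta^2$. By normality, $P(|v'W_{12}|\ge\delta)>0.3$. The Glivenko--Cantelli theorem for half-spaces carries over to pair differences by convolution, and it gives Assumption~\ref{ass:design}(i) almost surely.

\step{Conclusion.}
In either case, dominated convergence shows that an estimator consistent for all admissible designs would converge to two different orbits under one law of the data.

\medskip
\noindent{\bf Part (b)}

Draw the $a_i$ independently from $N(0,\tau^2I_r)$. For a unit vector $v$, $P(|v'a_{12}|\ge\tau)>0.4$. By Lemma~\ref{lem:pairs}, with a probability that is free of $\tau$ and tends to one, at least a quarter of the pairs have $|v'a_{ij}|\ge\tau$, for every unit $v$. Taking $v$ to be a leading right singular vector of $M_UQ_0$ gives Assumption~\ref{ass:design}(ii).

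Let $w=2c\min\{1,N^{-1/2}(\tau^{-1}+\tau^{-2})\}$. For small $c$, $\mathcal N$ contains two orbits with a single nonzero principal angle, whose sine is $w$. Under the prior and an orbit $Q$, the $Y_i$ are independent $N(0,I_T+\tau^2QQ')$. The Kullback--Leibler divergence between the two mixtures is
\[
\frac{N\tau^4w^2}{2(1+\tau^2)}\le4c^2 .
\]
By Pinsker's inequality their total-variation distance is at most $\sqrt2\,c$. No estimate is at distance less than $w/2$ from both orbits. Under one of the mixtures, the error is therefore at least $w/2$ with probability at least $(1-\sqrt2\,c)/2$. Subtracting the probability that the design condition fails leaves at least $1/4$ for small $c$ and large $N$.

\end{document}
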